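# Stability of metric regularity under convexification and sharp constants for Newton's method with matrix-generated set-valued derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** The semi-local Newton theorem of Adly, Ngai and Nguyen requires $\tau w<1$, where $\tau$ is the regularity modulus of a set-valued model and $w$ is its width. We ask how far the constant $1$ can be raised in Euclidean spaces. For general positively homogeneous derivatives in at least two variables, it cannot be raised. For derivatives generated by compact sets of matrices, the best dimension-free constant is $\sqrt2$. For $n$ equations in $n$ unknowns and finite generating sets, the best constant is $\sqrt2+(\log n)^{-2+o(1)}$. Below the last two constants, a minimax variant of the Newton step converges linearly, provided the remainder terms and the initial residual are small. Above them, the equation may have no solution.

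**Keywords** Generalized equation · Metric regularity · Newton's method · Jung's theorem · Anticommuting matrices

## 1 Introduction

Many convergence proofs for Newton-type methods rest on the metric regularity of a local model. A mapping $\Psi:\mathbb R^n\rightrightarrows\mathbb R^m$ is *metrically regular* on a set $V$ with modulus $\tau>0$ if
$$d\big(u,\Psi^{-1}(y)\big)\leqslant \tau\, d\big(y,\Psi(u)\big)\quad\text{for all }(u,y)\in V,$$
and it is metrically regular at a point if this holds on a neighborhood of that point. All vector norms in this paper are Euclidean, and matrices carry the operator norm.

Consider the generalized equation
$$0\in f(x)+F(x),\tag{1}$$
where $f$ is $C^1$ and $F$ has closed graph. Extending work of Gaydu and Geoffroy [6], Adly, Ngai and Nguyen [1] studied the scheme
$$0\in f(x_k)+Df(x_k)(x_{k+1}-x_k)+H(x_k)(x_{k+1}-x_k)+F(x_k),\tag{2}$$
in which $H(x)$ is a positively homogeneous derivative of $F$ in the sense of Pang [13]. Two numbers govern their semi-local result [1, Theorem 3]. One is the regularity modulus $\tau$ of $Df(x_0)+H(x_0)$. The other is a *width* $w$, written $\omega(\varepsilon_0)/\varepsilon_0$ in [1], such that all elements of $H(z)(u)+H(z')(-u)$ have norm at most $w\|u\|$. When the remainder terms are negligible, their smallness condition reads
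$$\tau w<1.\tag{3}$$

We determine how far (3) can be relaxed. For arbitrary $H$ and $n\geqslant2$, a short example shows that it is optimal. The derivatives met in applications, however, are often *matrix-generated*: $H(z)(u)=\{Mu:M\in\mathcal H(z)\}$ for nonempty compact sets $\mathcal H(z)$ of matrices. An instance is the derivative $u\mapsto[Dg(z)u]K$ of the mapping $F(z)=g(z)K$ from [1, Example 2]. For this class we show that the best dimension-free constant is $\sqrt2$.

Our main result concerns square systems with finite generating sets. Call a finite set $\mathcal A\subset\mathbb R^{n\times n}$ *critical* if all singular values of all its elements are at least $1$, while its convex hull contains a singular matrix. We prove that the best constant in (3) is then exactly
$$c_n=\inf\{\operatorname{diam}\mathcal A:\ \mathcal A\subset\mathbb R^{n\times n}\text{ is critical}\},$$
and that, for an absolute constant $a>0$,
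$$\frac{a}{\log^2(2n)}\ \leqslant\ c_n-\sqrt2\ \leqslant\ \Big(\frac{\sqrt2\,\pi^2}{8}+o(1)\Big)\Big(\frac{\log\log n}{\log n}\Big)^2.\tag{4}$$
The argument behind Jung's theorem [9] gives $c_n\geqslant\sqrt{2+2/n}$, with equality for $n=1,2,4,8$. By (4), these dimensions are misleading: to bring $c_n$ within $\delta$ of $\sqrt2$, a dimension $\exp(\delta^{-1/2+o(1)})$ is necessary and sufficient. Our convergence results use a modified step, since the shortest step in (2) can fail as soon as $\tau w>1$.

That solvability follows from the surjectivity of all elements of a convex set of derivatives is due to Clarke [3] and Ioffe [8]. The issue here is when the hypothesis of [1], which does not concern convex combinations, forces this property. Our step is a robust least-squares step of the kind studied in [4]. The later semismooth* methods [7, 15] also linearize $F$, but under hypotheses of a different type. We know of no earlier improvement of (3), and of no estimate of $c_n$ from below beyond Jung's.

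The proof of (4) borrows ideas from quantum information. Truncation at a fixed degree appears in Chao, Reichardt, Sutherland and Vidick [2, Lemma 4.2]. Bounding a dimension by storing many separately retrievable bits goes back to Nayak [11]. Ostrev and Vidick [12] use products of nearly anticommuting involutions to prove exponential dimension bounds. The bounds in [2, 12] require relations in operator norm, relations of higher order, or a bipartite state. We have only a one-sided matrix inequality and a single vector, and we compensate for this by a resolvent estimate (Lemma 3).

Section 2 studies convexification and proves (4). Section 3 gives the convergence theorem and its optimality. Section 4 contains examples and open questions.

## 2 Stability of the Metric Regularity under Convexification

For $A\in\mathbb R^{m\times n}$, put $\operatorname{sur}A=\min_{\|y\|=1}\|A^Ty\|$. This is the radius of the largest ball about the origin contained in $A\bar{\mathbb B}$, where $\bar{\mathbb B}$ is the closed unit ball. It is a $1$-Lipschitz function of $A$. We write $\operatorname{co}$ for the convex hull and $e(C,D)=\sup_{z\in C}d(z,D)$.

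A nonempty compact set $\mathcal A$ of matrices defines the mapping $\Psi_{\mathcal A}(u)=\{Au:A\in\mathcal A\}$. If $\operatorname{sur}A\geqslant1/\tau$ for all $A\in\mathcal A$, then $\Psi_{\mathcal A}$ is metrically regular on the whole space with modulus $\tau$. Indeed, given $(u,y)$, it suffices to use the matrix $A$ for which $Au$ is nearest to $y$.

All random variables below take finitely many values, so expectations are convex combinations. If $p'$ is an independent copy of a random vector $p$, then
$$\mathbb E\|p\|^2=\|\mathbb Ep\|^2+\tfrac12\,\mathbb E\|p-p'\|^2.\tag{5}$$
For Hermitian matrices, $\preceq$ is the semidefinite order, $|T|=(T^2)^{1/2}$ and $\{T,W\}=TW+WT$. Scalars are identified with multiples of $I$.

The set $\{I,-I\}$ shows that $c_n\leqslant2$. Replacing each $A$ by $A\oplus1$ shows that $c_{n+1}\leqslant c_n$. Applying (5) to $p=A\xi$, where $\xi$ is a unit null vector of a singular mean $\mathbb EA$, gives $c_n\geqslant\sqrt2$.

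**Theorem 1 (stability under convexification)** *Let $\mathcal A\subset\mathbb R^{m\times n}$ be nonempty and compact, with $\operatorname{diam}\mathcal A\leqslant w$. Suppose that $\Psi_{\mathcal A}$ is metrically regular at $(0,0)$ with modulus $\tau$, and let $B\in\operatorname{co}\mathcal A$. Then*

(i) $(\operatorname{sur}B)^2\geqslant\tau^{-2}-w^2/2$;

(ii) *if $\mathcal A$ is finite and $m=n$, then $\operatorname{sur}B\geqslant\tau^{-1}-w/c_n$.*

*Proof* By homogeneity, the regularity inequality holds everywhere. Since the graph of $\Psi_{\mathcal A}$ is closed, for all $A\in\mathcal A$, $u\in\mathbb R^n$ and $z\in\mathbb R^m$ there is $v$ such that
$$\|v\|\leqslant\tau\|z\|,\qquad Au+z\in\Psi_{\mathcal A}(u+v).\tag{6}$$

(i) Fix a unit vector $y$, and let $h$ be the support function of $C=\operatorname{co}\{A^Ty:A\in\mathcal A\}$. If a point $p\in C$ is exposed by $u$, then $h$ is differentiable at $u$ with gradient $p$. Choose $A\in\mathcal A$ with $\langle y,Au\rangle=h(u)$, and apply (6) with $z=ty$, $t>0$. This gives $h(u+v)\geqslant h(u)+t$ with $\|v\|\leqslant\tau t$. Letting $t\to0$, we obtain $\|p\|\geqslant1/\tau$.

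Exposed points are dense among extreme points [14, Theorem 18.6]. Hence $B^Ty$ is a convex combination of points of $C$ of norm at least $1/\tau$. As $\operatorname{diam}C\leqslant w$, the claim follows from (5).

(ii) Choose $u$ such that the vectors $Au$, $A\in\mathcal A$, are distinct. For small $z$, the inclusion in (6) can only be realized by $A$ itself, so $Av=z$. Thus $\operatorname{sur}A\geqslant1/\tau$ for all $A\in\mathcal A$.

Let $s=\operatorname{sur}B$, which we may assume is less than $1/\tau$. Choose $E$ with $\|E\|=s$ and $B-E$ singular. The set $(\tau^{-1}-s)^{-1}(\mathcal A-E)$ is critical, and therefore $w\geqslant c_n(\tau^{-1}-s)$. □

The next theorem is the main result of the paper.

**Theorem 2 (size of the critical constant)** *There is an absolute constant $a>0$ such that the left inequality in (4) holds for all $n\geqslant1$. The right inequality holds as $n\to\infty$. In particular,*
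$$c_n=\sqrt2+(\log n)^{-2+o(1)}.$$

We prepare the proof with four lemmas. The first constructs critical sets of small diameter.

**Lemma 1** *If $1\leqslant d\leqslant k$ and $n\geqslant\sum_{j=0}^d\binom kj$, then*
$$c_n\leqslant\frac{\sqrt{2+2/k}}{\cos\phi},\qquad\text{where }\phi=\frac{\pi}{2d+2}.$$

*Proof* We work in the truncated exterior algebra $\bigoplus_{j=0}^d\Lambda^j\mathbb R^k$ with its usual inner product. For $v\in\mathbb R^k$, let $C_v$ be exterior multiplication by $v$ in degrees less than $d$, and zero in degree $d$. The operator $J_v=C_v-C_v^T$ depends linearly on $v$. Let $B$ act in degree $j$ as multiplication by
$$b_j=\tan\phi\,\tan(j\phi).$$
Then $b_0=0$, so $B$ is singular, and $b_d=1$. Put $s=1/\cos\phi$ and $A_v=B+sJ_v$.

Let $\|v\|=1$, and complete $e_1=v$ to an orthonormal basis of $\mathbb R^k$. The space splits orthogonally into the planes spanned by $e_\alpha$ and $v\wedge e_\alpha$, where $1\notin\alpha$ and $|\alpha|=j<d$, and the lines spanned by $e_\alpha$, where $1\notin\alpha$ and $|\alpha|=d$. On each line, $J_v=0$ and $A_v=1$. On each plane,
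$$J_v=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A_v=\begin{pmatrix}b_j&-s\\ s&b_{j+1}\end{pmatrix}.$$
The subtraction formula for the tangent gives
$$\Delta:=b_{j+1}-b_j=\tan^2\phi+b_jb_{j+1}>0.$$
Hence this block of $A_v$ has determinant $1+\Delta$, and the squares of its entries sum to $1+(1+\Delta)^2$. Its singular values are therefore $1$ and $1+\Delta$. We conclude that $\operatorname{sur}A_v=1$ and $\|J_v\|=1$.

Now let $v_0,\dots,v_k$ be the vertices of a regular simplex inscribed in the unit sphere. The mean of the $A_{v_i}$ is $B$, so these matrices form a critical set. For $i\ne j$, we have $\|A_{v_i}-A_{v_j}\|=s\|v_i-v_j\|=s\sqrt{2+2/k}$. □

For the opposite inequality, we first replace a critical set by a family of involutions. The comparison step in the next proof is a form of Li's bound for unitary polar factors [10].

**Lemma 2** *Let $0<\varepsilon\leqslant1$, and suppose that some critical set in $\mathbb R^{n\times n}$ has diameter at most $\sqrt{2+2\varepsilon^2}$. Then there are a random Hermitian matrix $U$ of order $2n$ and a unit vector $\xi$ such that*
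$$U^2=I,\qquad \|(\mathbb EU)\xi\|\leqslant\varepsilon,\qquad \{W,W'\}\succeq-2\varepsilon^2\ \text{ for all values }W,W'\text{ of }U.\tag{7}$$

*Proof* Let $A$ be a random element of the critical set with $\mathbb EA$ singular, and put
$$T=\begin{pmatrix}0&A^T\\A&0\end{pmatrix},\qquad U=T|T|^{-1}.$$
Since $A$ is square, $|T|\succeq I$. Any two values $T,T'$ satisfy
$$\{T,T'\}=T^2+T'^2-(T-T')^2\succeq-2\varepsilon^2.$$

We claim that $\{T,W\}\succeq-2\varepsilon^2$ implies $\{U,W\}\succeq-2\varepsilon^2$ for every Hermitian $W$. The matrix $\{U,W\}$ commutes with $U$, so it has an orthonormal basis of eigenvectors $\psi$ with $U\psi=\pm\psi$. Let $\mu$ be the eigenvalue of such a vector. Since $|T|\psi$ lies in the same eigenspace of $U$ as $\psi$,
$$\mu\langle|T|\psi,\psi\rangle=\operatorname{Re}\langle|T|\psi,\{U,W\}\psi\rangle=2\operatorname{Re}\langle T\psi,W\psi\rangle\geqslant-2\varepsilon^2.$$
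As $|T|\succeq I$, this proves the claim. Applying it first to $T$ and then to $T'$ gives the last part of (7).

Choose a unit vector $\xi$ with $(\mathbb ET)\xi=0$. By (5), $\mathbb E\|T\xi\|^2\leqslant1+\varepsilon^2$. Since $(T-U)^2=(|T|-I)^2\preceq T^2-I$, we obtain
$$\|(\mathbb EU)\xi\|^2\leqslant\mathbb E\|(U-T)\xi\|^2\leqslant\varepsilon^2.\qquad\square$$

In the next two lemmas, $U$ satisfies (7) and acts on $\mathbb C^{2n}$. All constants implicit in $O(\cdot)$ are absolute. Set
$$B=\mathbb EU,\qquad S=(I+B^2/\varepsilon^2)^{-1}.$$
The matrix $S$ serves as a smooth projection onto the vectors on which $B$ is of size $\varepsilon$. It satisfies
$$0\preceq S\preceq I,\qquad\|BS\|\leqslant\varepsilon/2,\qquad\|B^2S\|\leqslant\varepsilon^2.\tag{8}$$
Call a random Hermitian matrix $D$ *small* if $\|\mathbb ED\|+\|\mathbb E(D^2)\|=O(\varepsilon)$. A sum or difference of two small matrices is small. We will repeatedly use that $M\succeq-t$, with $t\geqslant0$, implies $|M|\preceq M+2t$.

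**Lemma 3** *The matrices $USU-S$ and $US^2U-S^2$ are small. So is $U(SWS)U+SWS$, uniformly over all fixed values $W$ of $U$.*

*Proof* Let $R=(I+iB/\varepsilon)^{-1}$, so that $R^*R=RR^*=\frac12(R+R^*)=S$. Put $h=\{U,B\}$. Averaging (7) gives $h\succeq-2\varepsilon^2$, and clearly $\mathbb Eh=2B^2$. Define the Hermitian matrices
$$M_+=\varepsilon^{-1}R^*hR,\qquad M_-=\varepsilon^{-1}RhR^*.$$
Multiplying by the inverses of $R$ and $R^*$, one verifies
$$R^*U-UR=iM_+,\qquad UR^*-RU=iM_-.$$
It follows that $\|M_\pm\|\leqslant2$, that $UM_+U=M_-$, and that
$$D:=USU-S=\tfrac i2\,U(M_+-M_-).$$
Moreover, $M_\pm\succeq-2\varepsilon$ and $\mathbb EM_\pm=2B^2S/\varepsilon\preceq2\varepsilon$. Hence $\mathbb E|M_\pm|\preceq6\varepsilon$.

For a fixed unit vector $\psi$, put $m_\pm=\langle\psi,|M_\pm|\psi\rangle$. The Cauchy–Schwarz inequality and $U|M_\pm|U=|M_\mp|$ give
$$|\langle\psi,UM_\pm\psi\rangle|\leqslant\sqrt{m_+m_-}.$$
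Since $M_\pm^2\preceq2|M_\pm|$, we also have $\|D\psi\|^2\leqslant m_++m_-$. Thus $\|\mathbb ED\|\leqslant6\varepsilon$ and $\|\mathbb E(D^2)\|\leqslant12\varepsilon$, so $D$ is small.

Write $S'=USU=S+D$, and note that $\|D\|\leqslant1$. For every fixed Hermitian $W$ with $\|W\|\leqslant1$, the matrix
$$S'WS'-SWS=DWS+SWD+DWD\tag{9}$$
is small. Indeed, $\pm DWD\preceq D^2$, and the right side of (9) maps $\psi$ to a vector of norm at most $\|DWS\psi\|+2\|D\psi\|$. Taking $W=I$ proves the second assertion.

Finally, let $W$ be a value of $U$ and put $g=\{U,W\}$. Then $g$ commutes with $U$, $\|g\|\leqslant2$, and $UWU=-W+Ug$. Consequently,
$$U(SWS)U+SWS=-(S'WS'-SWS)+G,\qquad G=S'UgS'.$$
We have $\pm G\preceq S'|g|S'$ and $G^2\preceq2S'|g|S'$. By (7),
$$S'|g|S'\preceq2S|g|S+2D|g|D\preceq2S(g+4\varepsilon^2)S+4D^2.$$
The mean of $SgS$ is $S\{B,W\}S$, whose norm is at most $\varepsilon$ by (8). Hence $G$ is small, which completes the proof. □

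Let $U_1,U_2$ be independent copies of $U$. With $V_j=SU_jS$, define
$$Z=\tfrac i2(V_1V_2-V_2V_1),\qquad K=\tfrac12(U_1-iU_2),\qquad P=\tfrac12(I+iU_1U_2).$$
The matrix $Z$ is Hermitian, has norm at most $1$, and changes sign when $U_1$ and $U_2$ are exchanged. Consider the random linear map
$$\Gamma(Y)=K^*YK+P^*YP$$
and its mean $\bar\Gamma=\mathbb E\Gamma$. Expanding the products gives $K^*K+P^*P=I$. Thus $\Gamma$ and $\bar\Gamma$ preserve the order and fix $I$, so they do not increase the norm of Hermitian matrices.

The next lemma says that $\Gamma$ creates a positive bias in its own matrix $Z$, while an independent copy of $\Gamma$ hardly changes $Z$ on average.

**Lemma 4** (i) *If $Y=S^4$, or if $Y$ is any fixed value of $Z$, then $\|\bar\Gamma^t(Y)-Y\|=O(t\varepsilon)$ for all integers $t\geqslant0$.*

(ii) *When $\Gamma$ and $Z$ are built from the same pair $(U_1,U_2)$, one has $\|\mathbb E[\Gamma(Z)]-S^4\|=O(\sqrt\varepsilon)$.*

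*Proof* (i) Put $\Phi(Y)=\mathbb E[UYU]$. Suppose that two fixed Hermitian contractions $Y_1,Y_2$ satisfy $UY_jU=\pm Y_j+D_j$, with the same sign and with $D_j$ small. Then
$$\Phi(Y_1Y_2)-Y_1Y_2=\pm\big((\mathbb ED_1)Y_2+Y_1\mathbb ED_2\big)+\mathbb E(D_1D_2).$$
This has norm $O(\varepsilon)$, by the Cauchy–Schwarz inequality for the last term. Lemma 3 therefore gives $\|\Phi(Y)-Y\|=O(\varepsilon)$ for every $Y$ in the statement. Also $\|B^2Y\|=\|YB^2\|\leqslant\varepsilon^2$ by (8). By independence,
$$\bar\Gamma(Y)=\tfrac14\big(Y+2\Phi(Y)+\Phi^2(Y)\big)+\tfrac i4(YB^2-B^2Y).$$
Since $\Phi$ does not increase norms, $\|\bar\Gamma(Y)-Y\|=O(\varepsilon)$. Telescoping proves (i).

(ii) For random matrices, write $Y\approx Y'$ if $\mathbb E\|(Y-Y')\psi\|^2=O(\varepsilon)$ uniformly over fixed unit vectors $\psi$. This relation is preserved by multiplication on the left by a random contraction, and on the right by a fixed contraction.

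Lemma 3 gives $SU_j\approx U_jS$. Conditioning on $U_2$, we also get $SU_1U_2\approx U_1SU_2\approx U_1U_2S$. Now let $Q$ be either $K$ or $P$, and put $Q'=U_1Q$. Both $Q$ and $Q'$ are linear combinations of $I,U_1,U_2,U_1U_2$, so
$$SQ\approx QS,\qquad SQ'\approx Q'S.\tag{10}$$

Next, $g=\{U_1,U_2\}$ satisfies $g^2\preceq2|g|\preceq2g+8\varepsilon^2$ and $\mathbb Eg=2B^2$. By (8), $gS\approx0$. Hence
$$U_2U_1S\approx-U_1U_2S,\qquad U_2U_1U_2S\approx-U_1S.$$
Substituting in the definitions of $K$ and $P$ gives the first relation below, and multiplying it on the left by $iU_2$ gives the second:
$$U_2QS\approx-iQ'S,\qquad U_2Q'S\approx iQS.\tag{11}$$
From (10) and (11) we deduce
$$V_1Q\approx Q'S^2,\quad V_1Q'\approx QS^2,\quad V_2Q\approx-iQ'S^2,\quad V_2Q'\approx iQS^2.$$
Thus $V_1V_2Q\approx-iQS^4$ and $V_2V_1Q\approx iQS^4$, so that $ZQ\approx QS^4$. Therefore
$$\Gamma(Z)\approx(K^*K+P^*P)S^4=S^4,$$
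and taking expectations proves (ii). □

*Proof of Theorem 2* We treat the two inequalities in turn.

**Step 1: The upper bound.** For large $n$, let $d$ be the largest integer such that $(e\,d\lceil\log d\rceil)^d\leqslant n$, and put $k=d^2\lceil\log d\rceil$. Then $d=(1+o(1))\log n/\log\log n$ and $\sum_{j\leqslant d}\binom kj\leqslant(ek/d)^d\leqslant n$. Lemma 1 yields
$$c_n\leqslant\sqrt2\Big(1+\frac{\pi^2/8+o(1)}{d^2}\Big),$$
which is the right inequality in (4).

**Step 2: A sum with a large eigenvalue.** Suppose that a critical set of diameter at most $\sqrt{2+2\varepsilon^2}$ exists, and take $U$ and $\xi$ from Lemma 2. Jensen's inequality gives
$$\langle\xi,S^4\xi\rangle\geqslant\big(1+\|B\xi\|^2/\varepsilon^2\big)^{-4}\geqslant\tfrac1{16}.$$
Let $(\Gamma_l,Z_l)$, $l=1,\dots,N$, be independent copies of $(\Gamma,Z)$. The random linear functional
$$\varphi(Y)=\big\langle\xi,(\Gamma_1\circ\dots\circ\Gamma_N)(Y)\,\xi\big\rangle$$
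is positive and has $\varphi(I)=1$. Hence $\varphi(Y)\leqslant\lambda_{\max}(Y)$ for every Hermitian $Y$. By independence,
$$\mathbb E\varphi(Z_l)=\Big\langle\xi,\ \bar\Gamma^{\,l-1}\Big(\mathbb E\big[\Gamma_l\big(\bar\Gamma^{\,N-l}(Z_l)\big)\big]\Big)\xi\Big\rangle.$$
Apply Lemma 4(i) to each value of $Z_l$, then Lemma 4(ii), and then Lemma 4(i) to $S^4$. For an absolute constant $C\geqslant1$, we obtain
$$\mathbb E\varphi(Z_l)\geqslant\tfrac1{16}-C(N\varepsilon+\sqrt\varepsilon).$$
Assume that $\varepsilon\leqslant(64C)^{-2}$, and take $N=\lfloor1/(64C\varepsilon)\rfloor$. Summing over $l$ gives
$$\mathbb E\,\lambda_{\max}\Big(\sum_{l=1}^NZ_l\Big)\geqslant\frac N{32}.\tag{12}$$

**Step 3: The lower bound.** We use the following inequality [16, Theorem 4.6.1]. If $Y_l$ are fixed Hermitian matrices of order $\nu$ and $\varsigma_l$ are independent uniform signs, then
$$\mathbb E\,\lambda_{\max}\Big(\sum_l\varsigma_lY_l\Big)\leqslant\Big(2\,\Big\|\sum_lY_l^2\Big\|\log\nu\Big)^{1/2}.$$
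The $Z_l$ are independent, symmetrically distributed contractions, so inserting random signs does not change their joint law. The left side of (12) is therefore at most $\sqrt{2N\log(2n)}$. It follows that
$$\log(2n)\geqslant\frac N{2^{11}}\geqslant\frac1{2^{18}C\varepsilon}.$$
This is impossible for $\varepsilon=\min\{(64C)^{-2},(2^{19}C\log(2n))^{-1}\}$. For that value of $\varepsilon$ we thus have $c_n\geqslant\sqrt{2+2\varepsilon^2}$, which gives the left inequality in (4). □

## 3 Convergence of a Minimax Newton-Type Algorithm and Its Optimality

Let $f:\mathbb R^n\to\mathbb R^m$ be $C^1$, let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph, and let $H$ be generated by nonempty compact sets $\mathcal H(z)\subset\mathbb R^{m\times n}$. On the ball $\Omega=\bar{\mathbb B}(x_0,r)$ we make three assumptions.

**(A1)** $Df$ is $L$-Lipschitz on $\Omega$, and for $z,z'\in\Omega$ with $\|z'-z\|\leqslant\varepsilon_0$,
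$$F(z')\subset F(z)+H(z)(z'-z)+\rho_0\|z'-z\|\bar{\mathbb B}.$$

**(A2)** $Df(x_0)+H(x_0)$ is metrically regular at $(0,0)$ with modulus $\tau$.

**(A3)** $\operatorname{diam}\mathcal H(x_0)\leqslant w$, and $e\big(H(z)(u),H(x_0)(u)\big)\leqslant\lambda r\|u\|$ for all $z\in\Omega$ and all $u$.

Put $\mathcal A=Df(x_0)+\mathcal H(x_0)$ and $\gamma=\rho_0+(L+\lambda)r$.

*Remark 1* For matrix-generated $H$, these assumptions follow from those of [1, Theorem 3], with the same constants and $w=\omega(\varepsilon_0)/\varepsilon_0$. For the second part of (A3), use hypothesis (iii) there with a small $u$ and $\delta=\|u\|$, evaluate the inner supremum at the origin, and rescale. In our notation, the smallness condition of [1] is $w+\gamma+\frac12L\varepsilon_0<1/\tau$.

The algorithm takes an element $y_k$ of least norm in $f(x_k)+F(x_k)$ and sets
$$x_{k+1}=x_k+u_k,\qquad u_k\in\operatorname*{argmin}_{\|u\|\leqslant\tau\|y_k\|}\Big\{\max_{A\in\mathcal A}\|y_k+Au\|+\gamma\|u\|\Big\}.\tag{13}$$
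The subproblem for $u_k$ is convex. As in (2), the mapping $F$ is evaluated only at the current iterate.

**Theorem 3 (semi-local analysis)** *Assume* (A1)–(A3) *and one of the following conditions, with $\theta$ defined accordingly:*

(i) *$w/\sqrt2+\gamma<1/\tau$, and $\theta=\tau(w/\sqrt2+\gamma)$;*

(ii) *$m=n$, the set $\mathcal H(x_0)$ is finite, $w/c_n+\gamma<1/\tau$, and $\theta=1-\frac14\big(1-\tau(w/c_n+\gamma)\big)^2$.*

*Suppose that $\eta=d\big(0,f(x_0)+F(x_0)\big)$ satisfies $\tau\eta\leqslant\min\{\varepsilon_0,(1-\theta)r\}$. Then (13) is well defined, and every sequence it generates converges to a solution $x^*\in\Omega$ of (1), with*
$$\|x_k-x^*\|\leqslant\frac{\tau\eta}{1-\theta}\,\theta^k.$$

The proof relies on the following estimate for one step.

**Lemma 5** *Under* (A2)*,* (A3) *and either condition of Theorem 3, every $y\in\mathbb R^m$ admits $u$ with $\|u\|\leqslant\tau\|y\|$ and*
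$$\max_{A\in\mathcal A}\|y+Au\|+\gamma\|u\|\leqslant\theta\|y\|.$$

*Proof* We may assume $\|y\|=1$. Suppose that $\operatorname{sur}B\geqslant\beta>0$ on $\operatorname{co}\mathcal A$, and let $0<\ell\leqslant\tau$. Given a random element $A$ of $\mathcal A$, choose $u$ with $\|u\|\leqslant\ell$ and $(\mathbb EA)u=-\beta\ell y$. By (5),
$$\mathbb E\|y+Au\|^2\leqslant(1-\beta\ell)^2+w^2\ell^2/2.$$
The left side is convex and continuous in $u$, which ranges over a compact ball, and it is affine in the law of $A$. By the minimax theorem [5], a single $u$ with $\|u\|\leqslant\ell$ works for all laws. For this $u$,
$$\max_{A\in\mathcal A}\|y+Au\|+\gamma\|u\|\leqslant\sqrt{(1-\beta\ell)^2+w^2\ell^2/2}+\gamma\ell.\tag{14}$$

In case (i), Theorem 1 allows $\beta=(\tau^{-2}-w^2/2)^{1/2}$. With $\ell=\tau^2\beta\leqslant\tau$, the square root in (14) equals $\tau w/\sqrt2$, and the claim follows.

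In case (ii), it allows $\beta=\tau^{-1}-w/c_n>\gamma$. Since $c_n\leqslant2$, we have $\beta^2+w^2/2\leqslant2(\beta+w/2)^2\leqslant2/\tau^2$. Using $\sqrt{1+t}\leqslant1+t/2$, we bound the right side of (14) by
$$1-(\beta-\gamma)\ell+\ell^2/\tau^2.$$
For $\ell=\tau^2(\beta-\gamma)/2\leqslant\tau$, this equals $\theta$. □

*Proof of Theorem 3*

**Step 1: Decrease of the residual.** Suppose that $x_0,\dots,x_k\in\Omega$ are constructed and that $\|y_j\|\leqslant\theta^j\eta$ for $j\leqslant k$. Then $\|u_j\|\leqslant\tau\eta\theta^j$ for $j\leqslant k$. Hence $\|u_k\|\leqslant\varepsilon_0$ and $x_{k+1}\in\Omega$.

Apply (A1) with $z=x_{k+1}$ and $z'=x_k$ to the point $y_k-f(x_k)\in F(x_k)$. There are $M\in\mathcal H(x_{k+1})$ and a vector $\zeta$ with $\|\zeta\|\leqslant\rho_0\|u_k\|$ such that
$$y_k+f(x_{k+1})-f(x_k)+Mu_k+\zeta\in f(x_{k+1})+F(x_{k+1}).$$
The increment of $f$ differs from $Df(x_0)u_k$ by at most $Lr\|u_k\|$. By (A3), $Mu_k$ is within $\lambda r\|u_k\|$ of $H(x_0)(u_k)$. Thus $y_{k+1}$ exists, and Lemma 5 gives
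$$\|y_{k+1}\|\leqslant\max_{A\in\mathcal A}\|y_k+Au_k\|+\gamma\|u_k\|\leqslant\theta\|y_k\|.$$

**Step 2: Convergence.** The bound $\|u_k\|\leqslant\tau\eta\theta^k$ shows that $(x_k)$ has a limit $x^*\in\Omega$ satisfying the stated estimate. Since $y_k\to0$ and the graph of $F$ is closed, $x^*$ solves (1). □

No other choice of step can improve these constants, because beyond them a solution need not exist.

**Theorem 4 (optimality)** *Let $n\geqslant1$, $w>c_n$ and $\eta>0$. There are a linear map $f:\mathbb R^n\to\mathbb R^n$, a mapping $F$ with closed convex graph, and a finite set $\mathcal H$ independent of $z$, with the following properties:*

(i) (A1)–(A3) *hold for all $x_0$, $r$ and $\varepsilon_0$, with $\tau=1$ and $L=\lambda=\rho_0=0$;*

(ii) *$d\big(0,f(x)+F(x)\big)=\eta$ for every $x$, so (1) has no solution.*

*Consequently, $c_n$ in Theorem 3(ii) cannot be replaced by a larger number, and $\sqrt2$ in Theorem 3(i) cannot be replaced by a larger number independent of the dimension.*

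*Proof* Take a critical set $\mathcal A$ of diameter at most $w$, a singular matrix $B\in\operatorname{co}\mathcal A$, and a unit vector $p$ with $B^Tp=0$. Set
$$f(x)=Bx,\qquad F(x)=\{y:\langle p,y\rangle\geqslant\eta\},\qquad\mathcal H=\mathcal A-B.$$
Since $0\in\operatorname{co}\mathcal H$, every $u$ admits $M\in\mathcal H$ with $\langle p,Mu\rangle\leqslant0$. For this matrix, $F(z+u)\subset F(z)+Mu$, which proves (A1). The model in (A2) is $\Psi_{\mathcal A}$, which is metrically regular with modulus $1$. Assumption (A3) is immediate.

Since $B^Tp=0$, the set $f(x)+F(x)$ is the half-space $\{y:\langle p,y\rangle\geqslant\eta\}$ for every $x$. This gives (ii). The final assertions follow because $\eta$ is arbitrary and $c_n\to\sqrt2$. □

## 4 Some Examples

*Example 1 (General derivatives)* For $n\geqslant2$ and any $m\geqslant1$, condition (3) is optimal when $H$ is only positively homogeneous. Let $(\varrho,\alpha)$ be the polar coordinates of the first two components of $u$, and set
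$$b(u)=\frac{5\varrho}{\pi}\,d\Big(\alpha,\frac{2\pi}5\mathbb Z\Big),\qquad H(z)(u)=b(u)\bar{\mathbb B}.$$
Then $b(u)+b(-u)=\varrho\leqslant\|u\|$, so $w=1$ is a width.

Starting from any $u$, move along the circle of radius $\varrho$ to the nearest ray on which $b=\varrho$, and then move outward along that ray. Along this path, $b$ increases at least as fast as the arc length. Since $d(y,H(z)(u))=\max\{\|y\|-b(u),0\}$, the mapping $H(z)$ is metrically regular with $\tau=1$.

Because $0\in H(z)(u)$, this is a derivative of $F\equiv\{0\}$ with zero remainder. If $f$ is any nonzero constant, then (1) has no solution, although $\tau w=1$.

*Example 2 (The shortest step)* Identify $\mathbb R^2$ with $\mathbb C$, and let $q=\frac12+it$ with $t>\sqrt3/2$. Take $f(x)=x$, $F\equiv\{0\}$ and $\mathcal H=\{0,q-1\}$. Here $\tau=1$, and $w=|q-1|=|q|$ can be any number greater than $1$.

The shortest step allowed by (2) is $-x_k/q$. It gives $|x_{k+1}|=|x_k|$, so the iterates never approach the solution. By the next example, Theorem 3 applies to (13) whenever $w<\sqrt3$.

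*Example 3 (Exact values)* Let $\mathcal A$ be critical with diameter $w$, and let $\xi$ be a unit null vector of an element of $\operatorname{co}\mathcal A$. By Carathéodory's theorem, $0$ is a convex combination of at most $n+1$ vectors $A\xi$. Two independent draws from these coincide with probability at least $1/(n+1)$. Hence (5) gives $1\leqslant\frac{n}{2(n+1)}w^2$, that is, $c_n\geqslant\sqrt{2+2/n}$.

For $n=1,2,4,8$, identify $\mathbb R^n$ with the real numbers, complex numbers, quaternions or octonions. The left multiplications by the vertices of a regular simplex inscribed in the unit sphere form a critical set of diameter $\sqrt{2+2/n}$. Therefore
$$c_1=2,\qquad c_2=\sqrt3,\qquad c_4=\sqrt{5/2},\qquad c_8=3/2.$$
By Theorem 2, Jung's bound is attained in only finitely many dimensions.

*Example 4 (The contraction factor)* Take $d=k$ in the proof of Lemma 1, so that each $J_{v_i}$ is skew-symmetric and orthogonal. For $0<t<1$, the matrices $A_i=\sqrt{1-t^2}\,I+tJ_{v_i}$ are orthogonal. They form a set $\mathcal H$ with $\tau=1$ and $w=t\sqrt{2+2/k}$. For all $y$ and $u$,
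$$\frac1{k+1}\sum_{i=0}^k\|y+A_iu\|^2=t^2\|y\|^2+\big\|u+\sqrt{1-t^2}\,y\big\|^2\geqslant t^2\|y\|^2.$$
The equations with $f\equiv y$ and $F(x)=\{A_ix\}$ all have the same data $f(0)$, $Df(0)$, $F(0)$ and $H(0)$. No step computed from these data can therefore guarantee a residual factor below $\tau w/\sqrt{2+2/k}$. For a single step and $\gamma=0$, the factor in Theorem 3(i) is thus the best dimension-free one.

Two questions remain open. The bounds in (4) differ by a factor of order $(\log\log n)^2$, and we do not know the exact order. Also, Theorem 1(ii) uses finiteness to pass from the regularity of $\Psi_{\mathcal A}$ to that of each matrix. For square systems with arbitrary compact generating sets, our results place the best constant between $\sqrt2$ and $c_n$, but do not determine it.

## References

1. Adly, S., Ngai, H.V., Nguyen, V.V.: Stability of metric regularity with set-valued perturbations and application to Newton's method for solving generalized equations. Set-Valued Var. Anal. **25**, 543–567 (2017)
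2. Chao, R., Reichardt, B.W., Sutherland, C., Vidick, T.: Overlapping qubits. arXiv:1701.01062 (2017)
3. Clarke, F.H.: On the inverse function theorem. Pacific J. Math. **64**, 97–102 (1976)
4. El Ghaoui, L., Lebret, H.: Robust solutions to least-squares problems with uncertain data. SIAM J. Matrix Anal. Appl. **18**, 1035–1064 (1997)
5. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
6. Gaydu, M., Geoffroy, M.H.: A Newton iteration for differentiable set-valued maps. J. Math. Anal. Appl. **399**, 213–224 (2013)
7. Gfrerer, H., Outrata, J.V.: On a semismooth* Newton method for solving generalized equations. SIAM J. Optim. **31**, 489–517 (2021)
8. Ioffe, A.D.: Nonsmooth analysis: differential calculus of nondifferentiable mappings. Trans. Am. Math. Soc. **266**, 1–56 (1981)
9. Jung, H.: Über die kleinste Kugel, die eine räumliche Figur einschliesst. J. Reine Angew. Math. **123**, 241–257 (1901)
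10. Li, R.-C.: New perturbation bounds for the unitary polar factor. SIAM J. Matrix Anal. Appl. **16**, 327–332 (1995)
11. Nayak, A.: Optimal lower bounds for quantum automata and random access codes. In: Proc. 40th IEEE Symposium on Foundations of Computer Science, pp. 369–376 (1999)
12. Ostrev, D., Vidick, T.: Entanglement of approximate quantum strategies in XOR games. arXiv:1609.01652 (2016)
13. Pang, C.H.J.: Generalized differentiation with positively homogeneous maps: applications in set-valued analysis and metric regularity. Math. Oper. Res. **36**, 377–397 (2011)
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. Roubal, T.: On semilocal convergence of a semismooth* Newton method. arXiv:2611.32177 (2026)
16. Tropp, J.A.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. **8**, 1–230 (2015)
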